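# Model Selection for Contextual Decision Models via the Multi-Prior Information Ratio (MIR)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who is given nested hypothesis classes would like its regret to depend only on the smallest class that contains the truth. Foster, Krishnamurthy and Luo asked whether regret $T^{\alpha}\log^{1-\alpha}|\mathcal F_l|$ can be guaranteed for some $\alpha<1$. Marinov and Zimmert gave a counterexample with Bernoulli rewards, which leaves open which reward and feedback models allow such a guarantee. We answer this question. We first introduce a one-round quantity, the multi-prior information ratio (MIR). For every contextual decision problem with finitely many decisions, it determines the Pareto frontier of model selection over classes of given sizes, up to factors polynomial in $\log T$ and the number of classes. We then classify all compact semialgebraic problems with finitely many observations and observable rewards. Some $\alpha<1$ is attainable if and only if a decidable condition on mixtures holds. Finally, we compute the frontier for contextual pricing with binary feedback. No exponent is attainable for linear demand, while the optimal exponent for exponential demand is $2-\sqrt2$.

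## 1 Introduction

Contextual decision models describe a learner who repeatedly sees a context, takes a decision and receives partial feedback. They include contextual bandits, personalized pricing and episodic reinforcement learning with side information (see e.g. [2, 8]). The complexity of the map from contexts to environments is rarely known in advance. A basic task is therefore *model selection*: given classes $\mathcal F_1\subset\dots\subset\mathcal F_L$, perform well for whichever class contains the truth.

Foster, Krishnamurthy and Luo [10, Open Problem 2] asked for regret of order $T^\alpha\log^{1-\alpha}|\mathcal F_l|$ in realizable contextual bandits. They also asked whether testing-based model selection can succeed beyond specialized settings. Marinov and Zimmert [16] showed that no algorithm has this guarantee in all stochastic environments. Their counterexample uses one particular reward model, so three questions remain:

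1. Which reward and feedback models admit an exponent $\alpha<1$?
2. What is the best trade-off between simple and complex classes in a given model?
3. How can this trade-off be proved optimal against all algorithms when contexts are i.i.d.?

We address these questions together. First, we define the multi-prior information ratio and give an algorithm whose regret it controls. Second, we prove a matching lower bound for every decision model and every algorithm. Third, we deduce a necessary and sufficient condition for an exponent $\alpha<1$ to exist. Finally, we find the exact exponent in a pricing problem.

Two ideas underlie the results: *soft covering* and *overdispersion*. Soft covering [12, 21] says that a randomly chosen member of a large random class looks like fresh noise until the learner has collected about $\log|\mathcal F|$ nats of information. Until then, the learner effectively sees a mixture of environments. Overdispersion says that a mixture may be more variable than any single environment is allowed to be. Park and Raskutti [19] use this effect to detect a missing parent in a graphical model. Here it lets the learner reject a simple class long before it can learn the complex one. The MIR has one term for learning within a class and one for telling mixtures apart, and our lower bound shows that no other term is needed.

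Several approaches to model selection impose structure on the classes. For linear classes, [9] obtains $\alpha=2/3$ under an eigenvalue condition, and [17] removes that condition when the smaller class is a multi-armed bandit. The bounds of [11, 13] cover general classes but depend on how badly the smaller classes are misspecified. Corralling [1, 16] needs no such structure, but gives no exponent $\alpha<1$. Pareto frontiers are known for particular bandit problems [14, 16, 22]. In the stochastic case, the frontier of [16] is established for proper algorithms, which pick a policy before seeing the context. General feedback models are handled by the information ratio [15, 18, 20] and the decision-estimation coefficient [7, 8]. Those theories concern a single class. To our knowledge, no earlier complexity measure characterizes model selection across feedback models.

Section 2 defines the setting and states the classification. Section 3 introduces the MIR and the algorithm, and gives the upper and lower bounds. Section 4 treats pricing. The proofs of the theorems are in the Appendix.

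## 2 Contextual Decision Models and Weak Model Selection

A *base problem* consists of a set $\mathcal A$ of $K<\infty$ decisions, a standard Borel observation space $\mathcal O$, and a set $\mathcal M$ of *models*. A model $M$ assigns to each decision $a$ an observation law $M(a)$ and a regret $g_M(a)\in[0,1]$. In a bandit problem, $M(a)$ is the reward law of arm $a$. In episodic reinforcement learning, $a$ is a policy and $M(a)$ is the law of a trajectory.

An *instance* consists of a finite context set $\mathcal X$ and nonempty finite classes $\mathcal F_1\subset\dots\subset\mathcal F_L$ of maps $\mathcal X\to\mathcal M$. The learner knows the instance and the horizon $T\ge3$. Nature fixes $f^*\in\mathcal F_L$ and contexts $x_1,\dots,x_T$. In round $t$ the learner sees $x_t$, chooses $a_t$ and observes $o_t\sim f^*(x_t)(a_t)$. We write

$$\mathrm{Reg}(\mathcal F_l):=\max_{f^*\in\mathcal F_l}\ \max_{x_{1:T}}\ \mathbb E\sum_{t=1}^T g_{f^*(x_t)}(a_t).$$

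All our lower bounds hold with the maximum over $x_{1:T}$ replaced by i.i.d. contexts from a known law.

No bound depends on $|\mathcal X|$. When $\mathcal O$ is finite, an arbitrary context space reduces to a finite one. It suffices to merge contexts at which all probabilities and regrets agree to within $1/(|\mathcal O|T^2)$ for every $f$, which changes the regret by at most $2$.

A *prior* $\nu$ is a finitely supported distribution on $\mathcal M$. Its mixture, regret and information at $a$ are

$$\bar\nu(a):=\mathbb E_\nu M(a),\qquad g_\nu(a):=\mathbb E_\nu\, g_M(a),\qquad I_\nu(a):=\mathbb E_\nu\,\mathrm{KL}\big(M(a)\,\|\,\bar\nu(a)\big).$$

The squared Hellinger distance is $H^2(P,Q):=1-\int\sqrt{dP\,dQ}$. The letters $c,C$ denote positive constants that may change between lines.

### 2.1 Weak Model Selection

A base problem admits *weak model selection with exponent* $\alpha\in[1/2,1)$ if there is a constant $C$ such that, for every $T$ and every instance, some algorithm satisfies

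$$\mathrm{Reg}(\mathcal F_l)\le C(L\log T)^C\;T^\alpha\,(1+\log|\mathcal F_l|)^{1-\alpha}\qquad\text{for all }l.\tag{1}$$

Like [16], we allow powers of $\log T$, whereas [10] allows powers of $\log\log|\mathcal F_L|$. This does not affect the classification below. If $\log|\mathcal F_L|\ge\sqrt T$, then $\log T\le 2\log\log|\mathcal F_L|$. Otherwise, a slightly larger $\alpha$ absorbs the powers of $\log T$. In the other direction, the instances we use to refute (1) have $\log|\mathcal F_L|\le T$.

### 2.2 Classification of Finite Decision Models

We begin with two arms. Arm 1 has mean $3/4$. Under a simple hypothesis, arm 2 has mean $1/2$. Under a complex hypothesis, arm 2 has mean $0$ on half of the contexts and $1$ on the other half, in a pattern that is hard to learn. Consider three kinds of feedback.

- **One Bernoulli draw from the chosen arm.** The hypotheses look the same until the pattern has been learned. Learning it takes many pulls of arm 2, which is costly if the simple hypothesis is true.
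- **One Bernoulli draw from each arm.** The hypotheses again look the same at first, but the pattern can be learned while playing arm 1.
- **The average of two draws from the chosen arm.** Arm 2 is now overdispersed under the complex hypothesis, and a few pulls reveal this.

The third case rests on the following identity, which we take from the identifiability proof of Park and Raskutti [19].

**Proposition 2.1.** *Suppose that each member of a family $\mathcal P$ with mean $\mu$ has variance $\beta_0\mu+\beta_1\mu^2$, where $\beta_1>-1$. If a finite mixture of members of $\mathcal P$ belongs to $\mathcal P$, then its components all have the same mean.*

*Proof.* Let $\mu$ be the mean of a random component. By the law of total variance, the mixture has variance
$$\beta_0\mathbb E\mu+\beta_1(\mathbb E\mu)^2+(1+\beta_1)\mathrm{Var}(\mu).$$
Membership in $\mathcal P$ forces the last term to vanish. ∎

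We now turn to general feedback.

**Assumption 2.2.** The set $\mathcal O$ is finite, and $\mathcal M$ is a nonempty compact semialgebraic set of tables $M=(M(a))_{a\in\mathcal A}$. Each decision has a mean reward $r_M(a)\in[0,1]$ that is affine in the table. The regret is $g_M(a)=V(M)-r_M(a)$, where $V(M):=\max_a r_M(a)$.

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. The mean reward is affine whenever the reward is observed. The functions $r,V,g$ extend to mixtures of tables by the same formulas.

Call a prior $\nu$ a *mimic* if the table $\bar\nu$ belongs to $\mathcal M$. Define the *hidden value*, the *spread* and the *exposure* of a prior by

$$v(\nu):=\mathbb E_\nu V(M)-V(\bar\nu),\qquad s_\nu(a):=\mathbb E_\nu\|M(a)-\bar\nu(a)\|_2^2,\qquad e(\nu):=\max_{a:\ g_{\bar\nu}(a)=0}s_\nu(a).$$

The hidden value is the gain from knowing which component was drawn. The exposure measures how much the components differ at decisions that are optimal for the mixture.

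**Theorem 2.3 (Classification).** *Under Assumption 2.2, weak model selection is possible with some exponent $\alpha<1$ if and only if the following holds.*

> **(E)** *For every $u>0$ there is $\iota>0$ such that every mimic with $v(\nu)\ge u$ has $e(\nu)\ge\iota$.*

*If the base problem is specified with rational coefficients, then (E) is decidable.*

The proof is in Appendix 5.1 and uses the bounds of Section 3. Condition (E) involves neither contexts, classes nor the horizon. For bandit feedback it takes a simpler form.

**Corollary 2.4 (Contextual bandits).** *Let $\mathcal P$ be a compact, connected, semialgebraic family of reward laws on a finite subset of $[0,1]$, and let $\mathcal M=\mathcal P^K$ with $K\ge2$. Weak model selection is possible if and only if no member of $\mathcal P$ is a finite mixture of members whose means are not all equal.*

| Rewards | Feedback | Some mimic has $v>0$ | Weak model selection |
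|---|---|---|---|
| Bernoulli | bandit | yes | no |
| $\mathrm{Bin}(n,\mu)/n$, $n\ge2$ | bandit | no | yes |
| Arbitrary on $\ge2$ given points | bandit | yes | no |
| Independent Bernoulli | full information | yes | yes |
| Independent Bernoulli | graph with all self-loops and a missing edge | yes | no |

*Table 1: Examples of Theorem 2.3 with $K\ge 2$. The negative answer for Bernoulli bandits is due to [16], and the positive answer for full information is classical (see [10]).*

## 3 Multi-Prior Elimination (MPE) Algorithm

We now drop Assumption 2.2 and allow any base problem. Fix complexities $1\le d_1\le\dots\le d_L$ and target regrets $R_1,\dots,R_L\ge1$. For a nonempty set $S\subset\{1,\dots,L\}$ and priors $\boldsymbol\nu=(\nu_l)_{l\in S}$, let

$$\mathrm{cost}(a):=\sum_{l\in S}\frac{g_{\nu_l}(a)}{R_l},\qquad \mathrm{score}(a):=\frac1T+\sum_{l\in S}\frac{I_{\nu_l}(a)}{d_l}+\max_{l,m\in S}H^2\big(\bar\nu_l(a),\bar\nu_m(a)\big).$$

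The *multi-prior information ratio* is

$$\Gamma:=\sup_{S,\,\boldsymbol\nu}\ \min_{a\in\mathcal A}\ \frac{\mathrm{cost}(a)}{\mathrm{score}(a)}.\tag{2}$$

Note that $\Gamma\le LT$. Each term of the score is the fraction of a resource used in one round. There are $T$ rounds, and there are $d_l$ nats to learn within class $l$. About one unit of squared Hellinger distance separates two classes, *whatever their sizes*.

The algorithm keeps a separate posterior for each class. Each round has three steps: 1) update the posteriors; 2) take the decision with the smallest ratio; and 3) eliminate classes.

> **Algorithm 1: Multi-Prior Elimination (MPE)**
>
> **Input:** for each $l$, a distribution $\mu_l$ on pairs $(f,x_{1:T})\in\mathcal F_l\times\mathcal X^T$.
>
> Set $S=\{1,\dots,L\}$, $J_l=0$, $h_{lm}=0$, $\Lambda_l=1$ and $n=\lceil\log_2(2T)\rceil$. In round $t$, observe $x_t$ and proceed as follows.
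>
> **Step 1.** Remove each $l$ for which the history has zero likelihood under $\mu_l$. For the remaining $l\in S$, let $\nu_l$ be the posterior law of $f^*(x_t)$ under $\mu_l$. If $S$ is empty, play arbitrarily from now on.
>
> **Step 2.** Play a minimizer $a_t$ of $\mathrm{cost}(a)/\mathrm{score}(a)$ and observe $o_t$.
>
> **Step 3.** For $l,m\in S$, add $I_{\nu_l}(a_t)$ to $J_l$, add $H^2(\bar\nu_l(a_t),\bar\nu_m(a_t))$ to $h_{lm}$, and multiply $\Lambda_l$ by the density of $\bar\nu_l(a_t)$ at $o_t$. Then remove, simultaneously:
> - every $l$ with $J_l>3nd_l$;
> - from every pair in $S$ with $h_{lm}>\log(2LT)$, the member with the smaller $\Lambda$.

Ties are broken by a fixed rule. An instance involves finitely many observation laws, and densities are taken with respect to their sum.

Step 2 is a form of information-directed sampling [20]. The pairwise comparisons in Step 3 are likelihood tests at a given Hellinger separation, in the tradition of [3]. To remove the inputs $\mu_l$ we use minimax duality, as in [6, 15].

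### 3.1 Computational Complexity

For finite $\mathcal O$, Step 2 takes $O(K|\mathcal O|(L|\mathcal F_L|+L^2))$ arithmetic operations. Step 1 is linear in the support sizes of the $\mu_l$. These supports can be exponential in $T$, and so can the game that selects the $\mu_l$. Our results therefore concern statistical complexity only.

### 3.2 Statistical Guarantees

The next two theorems show that $\Gamma$ is the factor by which the targets $R_l$ must be inflated.

#### 3.2.1 Attaining the Targets via Elimination

**Theorem 3.1 (Upper bound).** *For every base problem and every instance with $\log|\mathcal F_l|\le d_l$ for all $l$, MPE with a suitable random choice of input satisfies*

$$\mathrm{Reg}(\mathcal F_l)\le 10L^2\log(2LT)\,\Gamma R_l+2\qquad\text{for all }l.$$

The proof is in Appendix 5.2. The elimination rules bound the total score on every sample path, and they rarely remove the class that generated the data.

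#### 3.2.2 Optimality via Soft Covering

The lower bound needs the classes to be large enough to hide a prior.

**Assumption 3.2.** $d_1\ge 8\log(800KLT)$.

**Theorem 3.3 (Lower bound).** *Consider any base problem. Suppose that Assumption 3.2 holds and $\Gamma\ge640L^2$. Then there is an instance with i.i.d. contexts and $\log|\mathcal F_l|\le d_l$ on which every algorithm has*

$$\mathrm{Reg}(\mathcal F_l)\ge\frac{\Gamma R_l}{2560L^2}\qquad\text{for some }l.$$

The proof is in Appendix 5.3. As in [16], the context lists an independent random value for each hypothesis. The difficulty is that the learner reads this list before it acts. The treatment of such learners in [16] loses a factor $T^N$ in total variation, where $N$ is the number of informative rounds. We avoid this loss with a soft covering lemma for adaptive decisions.

Combining the two theorems gives the characterization.

**Corollary 3.4 (Pareto frontier).** *Let $\mathrm{Opt}:=\sup\inf\max_l\mathrm{Reg}(\mathcal F_l)/R_l$, where the supremum is over instances with $\log|\mathcal F_l|\le d_l$ and the infimum is over algorithms. Under Assumption 3.2,*

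$$\frac{\Gamma}{2560L^2}-\frac14\ \le\ \mathrm{Opt}\ \le\ 10L^2\log(2LT)\,\Gamma+2 .$$

These constants do not depend on the base problem. Like the question in [10], the corollary concerns the worst classes of given sizes. A particular sequence of classes may be easier.

## 4 Application to Contextual Pricing

A seller posts a price $p\in\{0,\frac1{2T},\frac2{2T},\dots,1\}$ and observes only whether a sale occurs. A model is a demand curve $q(p)$, the probability of a sale. Its regret is $\max_{p'\in[0,1]}p'q(p')-pq(p)$. Both demand parameters may depend on the context, as in [2]. We compare two standard families [5]:

- *Exponential demand:* $q(p)=\lambda e^{-bp}$, with $\lambda\in[1/2,1]$ and $b\in[2,4]$.
- *Linear demand:* $q(p)=\lambda-bp$, with $\lambda\in[0.7,0.9]$ and $b\in[0.5,0.7]$.

**Theorem 4.1 (Pricing).** *There are absolute constants $c,C$ such that the following hold for $\sqrt T\le B\le T$.*

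*(a) For exponential demand and every instance, with $d_l=1+\log|\mathcal F_l|$, some algorithm satisfies*

$$\mathrm{Reg}(\mathcal F_l)\le CL^3\log(2LT)\Big(B+\sqrt{Td_l}+T\min\Big\{\frac{d_l}B,\frac1{\sqrt B}\Big\}\Big)\qquad\text{for all }l.$$

*(b) Let $T\ge C$ and $d\ge C\log T$. For each family there is an instance with $|\mathcal F_1|=1$ and $\log|\mathcal F_2|\le d$ on which $\mathrm{Reg}(\mathcal F_1)\le B$ implies*

$$\mathrm{Reg}(\mathcal F_2)\ge\begin{cases}cT\min\{d/B,\ B^{-1/2}\}&\text{for exponential demand,}\\ cT\min\{d/B,\ 1\}&\text{for linear demand.}\end{cases}$$

*(c) Exponential demand admits (1) if and only if $\alpha\ge2-\sqrt2$. Linear demand admits (1) for no $\alpha<1$.*

The proof is in Appendix 5.4. Every observation here is Bernoulli, so no single price can show overdispersion. It appears across prices instead. A mixture of exponential curves with different rates is strictly log-convex, whereas a mixture of lines is a line.

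Taking $B=T^{2/3}$ in (a) gives regret $\tilde O(T^{2/3}+\sqrt{Td_l})$ for fixed $L$. Under linear demand, the same guarantee on $\mathcal F_1$ forces linear regret at $d=\tilde O(T^{2/3})$.

## 5 Appendix

### 5.1 Proof for Theorem 2.3

Constants in this proof depend only on the base problem. We use three facts from [4].

- **(F1) Tarski–Seidenberg.** Sets defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic. Sentences with rational coefficients are decidable.
- **(F2) Łojasiewicz inequality** [4, Corollary 2.6.7]. Let $\phi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $\phi=0$ wherever $\psi=0$. Then $|\phi|^n\le C|\psi|$ for some $n$ and $C$.
- **(F3) Polynomial growth** [4, Proposition 2.6.1, applied to $x\mapsto1/\phi(1/x)$]. A positive semialgebraic function $\phi$ on $(0,1]$ satisfies $\phi(u)>u^n$ for some $n$ and all sufficiently small $u$.

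We also use the comparison

$$\tfrac12s_\nu(a)\le I_\nu(a)\le|\mathcal O|\,s_\nu(a)^{1/4}.\tag{3}$$

The left inequality follows from Pinsker's inequality. For the right one, $I_\nu(a)$ is the entropy of $\bar\nu(a)$ minus the average entropy of $M(a)$. The function $\eta(x)=-x\log x$ has $\int_0^1(\eta')^2=1$, so $|\eta(x)-\eta(y)|\le|x-y|^{1/2}$. Summing over $\mathcal O$ and applying Jensen's inequality gives the claim.

Associate with each prior the vector

$$z(\nu):=\mathbb E_\nu\big(M,\ V(M),\ (\|M(a)\|_2^2)_{a\in\mathcal A}\big).$$

These vectors form the convex hull $Z$ of a compact semialgebraic set. By Carathéodory's theorem and (F1), $Z$ is compact and semialgebraic. The quantities $\bar\nu$, $v$, $s_\nu(a)$ and $g_{\bar\nu}(a)$ are Lipschitz semialgebraic functions of $z$, and $e$ is a semialgebraic function of $z$. Mimics correspond to the nonempty compact set $Z_0:=\{z\in Z:\bar\nu\in\mathcal M\}$. Thus (E) is a first-order sentence, and it is decidable by (F1).

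Since rewards are affine,

$$g_\nu(a)=v(\nu)+g_{\bar\nu}(a).\tag{4}$$

**Sufficiency.** Under (E), the function
$$\phi(u):=\inf\big(\{e(z):z\in Z_0,\ v(z)\ge u\}\cup\{1\}\big)$$
is positive, nondecreasing and semialgebraic. By (F2) and (F3), there is an integer $n\ge1$ with

$$\mathrm{dist}(z,Z_0)^n\le C\,\mathrm{dist}(\bar\nu,\mathcal M)\ \text{ on }Z,\qquad e(z)\ge c\,v(z)^n\ \text{ on }Z_0.\tag{5}$$

Put $\beta=1/(2n^2+1)$, $d_l=1+\log|\mathcal F_l|$, $\rho_l=(d_l/T)^\beta$ and $R_l=T\rho_l$. We discard classes with $d_l>T$, for which (1) is trivial, so that $\rho_l\le1$. By Theorem 3.1, the bound $\Gamma\le CL$ will give (1) with $\alpha=1-\beta$.

Fix $S$ and $\boldsymbol\nu$, and let $k=\min S$ and $\rho=\rho_k$. Every decision has $T\,\mathrm{cost}(a)\le L/\rho$. If some decision has $T\,\mathrm{score}(a)\ge1/\rho$, then its ratio is at most $L$.

Otherwise, $I_{\nu_k}(a)$ and all the squared Hellinger distances are at most $d_k/(T\rho)=\rho^{2n^2}$ for every $a$. We have $\mathrm{dist}(\bar\nu_k,\mathcal M)^2\le\sum_as_{\nu_k}(a)$ and $\|P-Q\|_2\le2\sqrt2H(P,Q)$. Together with (3), these give

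$$\|\bar\nu_l-\bar\nu_{l'}\|_2\le C\rho^{n^2},\qquad\mathrm{dist}(\bar\nu_l,\mathcal M)\le C\rho^{n^2}\qquad(l,l'\in S).$$

Let $m\in S$ attain $w:=\max_{l\in S}v(\nu_l)/\rho_l$. By (5), some $z'\in Z_0$ lies within $C\rho^n$ of $z(\nu_m)$. Let $a$ attain the maximum that defines $e(z')$. In particular, $a$ is optimal for the mixture of $z'$. Lipschitz continuity gives a constant $C_1$ with

$$g_{\bar\nu_l}(a)\le C_1\rho^n\ \ (l\in S),\qquad v(z')\ge w\rho_m-C_1\rho^n,\qquad s_{\nu_m}(a)\ge e(z')-C_1\rho^n.$$

By (4), $T\,\mathrm{cost}(a)\le L(w+C_1)$. Let $w_0\ge1$ be a sufficiently large constant.

If $w\le w_0$, the ratio at $a$ is at most $CL$, because $T\,\mathrm{score}(a)\ge1$.

If $w>w_0$, then $\rho\le\rho_m\le1$ gives $v(z')\ge w\rho_m/2$. By (5),
$$s_{\nu_m}(a)\ge c(w\rho_m/2)^n-C_1\rho_m^n\ge c'w\rho_m^n.$$
By (3), it follows that
$$T\,\mathrm{score}(a)\ge I_{\nu_m}(a)\,\rho_m^{-(2n^2+1)}\ge c'w/2,$$
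and the ratio is again at most $CL$.

**Necessity.** Suppose that (E) fails for some $u>0$. For $z\in Z_0$, let $\Delta(z)$ be the smallest positive value of $g_{\bar\nu}(a)$, or $1$ if there is none. The function
$$\iota\mapsto\sup\{\Delta(z):z\in Z_0,\ v(z)\ge u,\ e(z)\le\iota\}$$
is positive and semialgebraic. By (F3), there is $n$ such that for all small $\iota$ some mimic $\nu$ has $v\ge u$, $e\le\iota$ and $\Delta\ge\iota^n$.

Fix $\alpha<1$ and put $\beta=1-\alpha$. For large $T$, take $L=2$ and

$$\iota=T^{-\beta/(2n+2)},\qquad d_1=8\log(1600KT),\qquad d_2=T\iota^{1/4},\qquad R_l=T(d_l/T)^\beta.$$

Let $\nu_2=\nu$, and let $\nu_1$ be the point mass at $\bar\nu\in\mathcal M$. Then $I_{\nu_1}$ and the Hellinger term vanish. By (3) and (4):

- if $a$ is optimal for $\bar\nu$, then $T\,\mathrm{cost}(a)\ge u\,\iota^{-\beta/4}$ and $T\,\mathrm{score}(a)\le1+|\mathcal O|$;
- otherwise, $T\,\mathrm{cost}(a)\ge\iota^n(T/d_1)^\beta$ and $T\,\mathrm{score}(a)\le(1+|\mathcal O|)/\iota$.

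Hence
$$\Gamma\ge\frac{\min\{u\,\iota^{-\beta/4},\ T^{\beta/2}d_1^{-\beta}\}}{1+|\mathcal O|},$$
which grows at least as a positive power of $T$. Theorem 3.3 now contradicts (1). ∎

#### 5.1.1 Proof for Corollary 2.4 and Table 1

If there is no such mixture, the mean of each arm is constant under every mimic. Then $v=0$ for all mimics, and (E) holds.

Conversely, let $P\in\mathcal P$ be such a mixture. By connectedness, some $P'\in\mathcal P$ has a mean strictly between the mean of $P$ and the largest component mean. Give arm 1 the law $P'$, give arm 2 a random component, and give the other arms the law $P$. This prior is a mimic with $v>0$. Arm 1 is the only optimal arm for its mixture, so $e=0$ and (E) fails.

The first and third rows of Table 1 follow because those families are convex. The second follows from Proposition 2.1 with $\beta_0=1/n$ and $\beta_1=-1/n$.

For the last two rows, give an arm $a$ mean $3/4$, give another arm $a'$ mean $0$ or $1$ with equal probability, and give all other arms mean $0$. This is a mimic with $v=1/8$. If playing $a$ does not reveal $a'$, then $e=0$ and (E) fails. Under full information, $M(a)$ does not depend on $a$. Since $V$ is Lipschitz, every prior then has $v\le C\sqrt e$, so (E) holds. ∎

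### 5.2 Proof for Theorem 3.1

Fix the inputs $\mu_1,\dots,\mu_L$. Let $\mathbb P_l$ be the law of a run of MPE when $(f^*,x_{1:T})\sim\mu_l$. Let $S_t$ be the active set in Step 2 of round $t$, and let $\nu_{l,t}$ be the posterior from Step 1.

**Lemma 5.1.** *For each $l$, $\mathbb P_l(l\text{ is ever removed})\le1/T$.*

A prior with at most $e^{d_l}$ atoms has information at most $d_l$. So $J_l$ never exceeds $(3n+1)d_l$. Similarly, $h_{lm}$ never exceeds $\log(2LT)+1$. On every sample path, therefore,

$$\sum_{t:\,S_t\ne\emptyset}\mathrm{score}_t(a_t)\le1+L(3n+1)+\binom L2\big(\log(2LT)+1\big)\le9L^2\log(2LT).$$

When $l\in S_t$, Step 2 ensures that $g_{\nu_{l,t}}(a_t)\le R_l\,\Gamma\,\mathrm{score}_t(a_t)$. Under $\mathbb P_l$, the left side is the expected regret of round $t$ given the past and $x_t$. By Lemma 5.1, rounds with $l\notin S_t$ contribute at most $1$ in expectation. The expected regret under $\mathbb P_l$ is thus at most

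$$U_l:=9L^2\log(2LT)\,\Gamma R_l+1.$$

It remains to remove the inputs. Let $\Omega$ be the finite set of triples $(l,f,x_{1:T})$ with $f\in\mathcal F_l$. Each input of MPE defines a vector in $\mathbb R^\Omega$, whose entries are the expected regrets divided by $U_l$. Let $\mathcal C$ be the closed convex hull of these vectors, which is compact.

Suppose that $\mathcal C$ is disjoint from $(-\infty,1]^\Omega$. Strict separation then gives a probability vector $w$ on $\Omega$ with $\langle w,y\rangle>1$ for all $y\in\mathcal C$. Take $\mu_l$ to be $w$ conditioned on $l$, and choose it arbitrarily if $l$ has weight zero. The resulting vector has $\langle w,y\rangle\le1$, a contradiction.

Hence some finite mixture of inputs has all entries at most $10/9$, which proves the theorem. ∎

#### 5.2.1 Proof for Lemma 5.1

We work under $\mathbb P_l$. Almost surely, Step 1 never removes $l$.

*The information rule.* Define $i_t:=I_{\nu_{l,t}}(a_t)\le d_l$ for all $t$, whether or not $l$ is active. Let $\mathcal H_t$ be the history after round $t$, and let $E_t\in[0,d_l]$ be the entropy of the posterior of $f^*$ given $\mathcal H_t$. Revealing $x_t$ does not increase the expected entropy, and revealing $o_t$ then reduces it by $i_t$ in expectation. So $E_t+\sum_{s\le t}i_s$ is a supermartingale. For every stopping time $\tau$,

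$$\mathbb E_l\Big[\sum_{t>\tau}i_t\ \Big|\ \mathcal H_\tau\Big]\le d_l.$$

Divide time into blocks, ending a block as soon as its sum of $i_t$ exceeds $2d_l$. Each block has sum at most $3d_l$. By Markov's inequality, each block is completed with conditional probability at most $1/2$. The event $J_l>3nd_l$ requires $n$ completed blocks, so it has probability at most $2^{-n}\le1/(2T)$.

*The pairwise rule.* Fix $m\ne l$ and consider the process $\sqrt{\Lambda_m/\Lambda_l}\;e^{h_{lm}}$, frozen once $l$ or $m$ is removed. Each round multiplies it by a factor with conditional mean $(1-H^2)e^{H^2}\le1$. It is therefore a nonnegative supermartingale started at $1$. If $l$ loses to $m$, the process exceeds $2LT$, which has probability at most $1/(2LT)$.

A union bound over the two rules and over $m$ completes the proof. ∎

### 5.3 Proof for Theorem 3.3

Let $\gamma=\Gamma/2$. Choose $S$ and $\boldsymbol\nu$ such that $\mathrm{cost}(a)\ge\gamma\,\mathrm{score}(a)$ for all $a$. For $l\notin S$, let $\nu_l$ be any point mass.

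**The instance.** Put $N_l=\lceil e^{d_l/2}\rceil$. A context is an array $x=(z_{l,i})_{l\le L,\,i\le N_l}$ of independent models $z_{l,i}\sim\nu_l$, drawn afresh in each round. Define

$$f_{l,i}(x):=z_{l,i},\qquad\mathcal F_l:=\{f_{m,i}:m\le l,\ i\le N_m\}.$$

Then $|\mathcal F_l|\le2Le^{d_l/2}\le e^{d_l}$. If $\nu_1$ is a point mass, then $|\mathcal F_1|=1$.

**Stopping.** Fix an algorithm and put $\theta=1/(160L)$. Let $\sigma$ be the largest $t\le T$ with $\sum_{s\le t}\mathrm{cost}(a_s)\le\theta\gamma$. The event $\{t\le\sigma\}$ is determined before $o_t$ is drawn.

Every cost is at least $\gamma/T$, so $\sigma<T$. Every cost is also at most $L$, and $L\le\theta\gamma/2$ because $\Gamma\ge640L^2$. Hence, on every path,

$$\frac{\theta\gamma}2\le\sum_{t\le\sigma}\mathrm{cost}(a_t)\le\theta\gamma,\qquad\sum_{t\le\sigma}\mathrm{score}(a_t)\le\theta.\tag{6}$$

For $l\in S$, let $G_l:=\sum_{t\le\sigma}g_{\nu_l}(a_t)$ and $\bar G_l:=\theta\gamma R_l$. Then $0\le G_l\le\bar G_l$ and $\bar G_l\ge1$. Let $\mathbb Q_l$ be the law of the interaction in which the contexts are drawn as above but $o_t\sim\bar\nu_l(a_t)$.

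**Lemma 5.2.** *For $l,m\in S$, $\ \mathbb E_{\mathbb Q_l}G_l\ge\frac12\mathbb E_{\mathbb Q_m}G_l-2\theta\bar G_l$.*

**Lemma 5.3 (Adaptive soft covering).** *For $l\in S$, the expected regret under $f_{l,i}$, averaged over $i\le N_l$, is at least $\mathbb E_{\mathbb Q_l}G_l-17\theta\bar G_l$.*

Fix any $m\in S$. The two lemmas and (6) give

$$\sum_{l\in S}\frac{\mathrm{Reg}(\mathcal F_l)}{R_l}\ \ge\ \frac12\,\mathbb E_{\mathbb Q_m}\sum_{t\le\sigma}\mathrm{cost}(a_t)-19L\theta^2\gamma\ \ge\ \theta\gamma\Big(\frac14-\frac{19}{160}\Big)\ \ge\ \frac{\Gamma}{2560L}.$$

The sum has at most $L$ terms, so one of them is at least $\Gamma/(2560L^2)$. ∎

#### 5.3.1 Proof for Lemma 5.2

Cut the transcript just before $o_{\sigma+1}$ is drawn. Let $q_l,q_m$ be its densities under $\mathbb Q_l,\mathbb Q_m$, which differ only in the factors for the observations. Write $h(a)=H^2(\bar\nu_l(a),\bar\nu_m(a))$. By (6), $\sum_{t\le\sigma}h(a_t)\le\theta<1$.

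Let $\mathbb W$ be the law under which, for $t\le\sigma$, the observation $o_t$ is drawn from the normalized geometric mean of $\bar\nu_l(a_t)$ and $\bar\nu_m(a_t)$. The normalizing constant is $1-h(a_t)$, so

$$\int\sqrt{q_lq_m}=\mathbb E_{\mathbb W}\prod_{t\le\sigma}(1-h(a_t))\ge1-\theta.$$

Thus $\int(\sqrt{q_l}-\sqrt{q_m})^2\le2\theta$. Multiply the inequality $q_m\le2q_l+2(\sqrt{q_l}-\sqrt{q_m})^2$ by $G_l$ and integrate. ∎

#### 5.3.2 Proof for Lemma 5.3

We drop the index $l$. Write $z_t=(z_{t,i})_{i\le N}$ for the level-$l$ part of the context in round $t$, and $\mathbb P_i$ for the law of the interaction under $f_{l,i}$. Include the algorithm's random seed and the other parts of all contexts in the initial history $\mathcal H_0$. Then $a_t$ is a function of $(\mathcal H_{t-1},z_t)$, and $z_t\sim\nu^{\otimes N}$ is independent of $\mathcal H_{t-1}$.

Put $u=d/8$ and $\varepsilon=Ke^u/\sqrt N\le Ke^{-d/8}$. Assumption 3.2 gives $u\ge2$ and $5T\varepsilon\le\theta$. For $M$ in the support of $\nu$, define

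$$\ell(M,a,o):=\frac{dM(a)}{d\bar\nu(a)}(o),\qquad k(M,a):=\mathrm{KL}\big(M(a)\,\|\,\bar\nu(a)\big).$$

Choose versions with $\mathbb E_{M\sim\nu}\,\ell(M,a,o)=1$ for all $a,o$. Both functions are bounded because $\nu$ has finite support. The likelihood ratio of $\mathbb P_i$ to $\mathbb Q$, stopped at $\sigma$, is

$$\Lambda_i(t):=\prod_{s\le\min(t,\sigma)}\ell(z_{s,i},a_s,o_s).$$

All indices start *alive*. A living index $i$ dies in round $t\le\sigma$ if $k(z_{t,i},a_t)>u$ (type 1), or otherwise if $\Lambda_i(t)>e^u$ (type 2). Set

$$Y_i(t):=\Lambda_i(t)\,\mathbf 1\{i\text{ is alive after round }t\}\in[0,e^u],\qquad Y(t):=\frac1N\sum_iY_i(t).$$

**Step (a): the decision is nearly independent of the true coordinate.** For a function $\varphi(M,a)$ with values in $[0,1]$, write $\varphi_\nu(a)=\mathbb E_\nu\varphi(M,a)$. Fix $a$. Given $\mathcal H_{t-1}$, the variables $Y_i(t-1)(\varphi(z_{t,i},a)-\varphi_\nu(a))$ are independent, centered and bounded by $e^u$. Their average therefore has expected absolute value at most $e^u/\sqrt N$. Bounding the value at $a_t$ by the sum over all $a$, and changing measure, we obtain

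$$\Big|\frac1N\sum_i\mathbb E_{\mathbb P_i}\big[\mathbf 1_{A_{t,i}}\,\varphi(z_{t,i},a_t)\big]-\mathbb E_{\mathbb Q}\big[\mathbf 1\{t\le\sigma\}\,Y(t-1)\,\varphi_\nu(a_t)\big]\Big|\le\varepsilon,\tag{7}$$

where $A_{t,i}$ is the event that $t\le\sigma$ and $i$ is alive before round $t$.

**Step (b): $Y$ is nearly nonincreasing.** On $\{t\le\sigma\}$ we have $Y(t)=\psi(z_t,a_t,o_t)$, where

$$\psi(z,a,o):=\frac1N\sum_iY_i(t-1)\,\ell(z_i,a,o)\,\mathbf 1\big\{k(z_i,a)\le u,\ Y_i(t-1)\,\ell(z_i,a,o)\le e^u\big\}.$$

Fix $\mathcal H_{t-1}$, $a$ and $o$. Under $z\sim\nu^{\otimes N}$ the summands are independent, lie in $[0,e^u]$, and have means at most $Y_i(t-1)$. Hence $\mathbb E_z(\psi(z,a,o)-Y(t-1))_+\le e^u/\sqrt N$. Under $\mathbb Q$, the law of $o_t$ depends on $z_t$ only through $a_t$. Therefore

$$\mathbb E_{\mathbb Q}\big[(Y(t)-Y(t-1))_+\mid\mathcal H_{t-1}\big]\le\sum_a\int\mathbb E_z\big(\psi(z,a,o)-Y(t-1)\big)_+\,\bar\nu(a)(do)\le\varepsilon.$$

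With $D:=\sum_{t\le T}(Y(t)-Y(t-1))_+$ and $Y(0)=1$, this gives

$$\mathbb E_{\mathbb Q}D\le T\varepsilon,\qquad Y(T)-D\le Y(t)\le1+D\quad\text{for all }t.\tag{8}$$

**Step (c): the true index rarely dies.** Write $k_{t,i}=k(z_{t,i},a_t)$. The probability of a type 1 death under $\mathbb P_i$ is $\sum_t\mathbb P_i(A_{t,i},\,k_{t,i}>u)$.

For type 2, cut the transcript just before the observation in the first round in which $A_{t,i}\cap\{k_{t,i}\le u\}$ fails. Let $\Lambda'$ be the likelihood ratio of this transcript. A type 2 death is the event $\Lambda'>e^u$. By the chain rule, and because $x\log x-x+1\ge0$,

$$\sum_t\mathbb E_{\mathbb P_i}\big[\mathbf 1_{A_{t,i}}\mathbf 1\{k_{t,i}\le u\}\,k_{t,i}\big]=\mathbb E_{\mathbb Q}\big[\Lambda'\log\Lambda'-\Lambda'+1\big]\ge(u-1)\,\mathbb P_i(\Lambda'>e^u).$$

Adding the two types and using $u-1\ge u/2$,

$$\mathbb P_i(i\text{ dies})\le2\sum_t\mathbb E_{\mathbb P_i}\big[\mathbf 1_{A_{t,i}}\min\{k_{t,i}/u,1\}\big].$$

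Apply (7) with $\varphi=\min\{k/u,1\}$, for which $\varphi_\nu\le I_\nu/u$. By (6), $\sum_{t\le\sigma}I_\nu(a_t)\le\theta d=8\theta u$. Using (8) and $16\theta\le1$,

$$1-\mathbb E_{\mathbb Q}Y(T)=\frac1N\sum_i\mathbb P_i(i\text{ dies})\le16\theta(1+T\varepsilon)+2T\varepsilon\le16\theta+3T\varepsilon.\tag{9}$$

**Step (d): the regret.** Let $W:=1-Y(T)+D$. By (8) and (9), we have $W\ge0$, $Y(t)\ge1-W$ for all $t$, and $\mathbb E_{\mathbb Q}W\le16\theta+4T\varepsilon$. Regrets are nonnegative, so (7) with $\varphi(M,a)=g_M(a)$ shows that the average regret is at least

$$\mathbb E_{\mathbb Q}\sum_{t\le\sigma}Y(t-1)\,g_\nu(a_t)-T\varepsilon\ \ge\ \mathbb E_{\mathbb Q}G-\bar G\,\mathbb E_{\mathbb Q}W-T\varepsilon\ \ge\ \mathbb E_{\mathbb Q}G-(16\theta+5T\varepsilon)\bar G.$$

The lemma follows from $5T\varepsilon\le\theta$. ∎

### 5.4 Proof for Theorem 4.1

In both families,

$$c(p-p^*)^2\le g(p)\le C(p-p^*)^2,\tag{10}$$

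where $p^*$ is the optimal price. For linear demand, $p^*=\lambda/(2b)$ and $g(p)=b(p-p^*)^2$. For exponential demand, $p^*=1/b$ and $g(p)=(\lambda/b)(e^{-1}-ye^{-y})$ with $y=bp\in[0,4]$. This last expression vanishes only at $y=1$, where its second derivative is positive.

#### 5.4.1 Proof for Part (a)

Let $R_l$ be the expression in parentheses in (a). By Theorem 3.1, it suffices to show that $\Gamma\le CL$.

Fix $S$ and $\boldsymbol\nu$, and let $k=\min S$. Every cost is at most $L/R_k$. So we are done if one of the prices $0,\frac12,1$ has score at least $1/R_k$. Otherwise, Pinsker's inequality and $\mathrm{TV}\le\sqrt2H$ give, at these three prices and for all $l\in S$,

$$\mathrm{Var}_{\nu_l}\,q(p)\le d_l/R_k,\qquad|\mathbb E_{\nu_l}q(p)-\mathbb E_{\nu_k}q(p)|\le\sqrt{2/R_k}.\tag{11}$$

Let $b_0=\mathbb E_{\nu_k}b$ and $D_l=\mathbb E_{\nu_l}(b-b_0)^2$. We bound $D_l$ in two ways.

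First, $b=2\log(q(0)/q(\frac12))$ is a Lipschitz function of $(q(0),q(\frac12))$ on the family. Draw $q\sim\nu_l$ and $q'\sim\nu_k$ independently, with rates $b$ and $b'$. By Jensen's inequality and (11),

$$D_l\le\mathbb E(b-b')^2\le C\sum_{p\in\{0,1/2\}}\mathbb E\big(q(p)-q'(p)\big)^2\le Cd_l/R_k.\tag{12}$$

Second, with $y_0=e^{-b_0/2}$, we have the overdispersion identity

$$q(1)-2y_0\,q(\tfrac12)+y_0^2\,q(0)=\lambda\,(e^{-b/2}-y_0)^2.$$

The right side is within constant factors of $(b-b_0)^2$. The left side is linear in $q$, so by (11) its means under $\nu_l$ and $\nu_k$ differ by at most $CR_k^{-1/2}$. Using (12) with $l=k$,

$$D_l\le C\big(D_k+R_k^{-1/2}\big)\le C\big(d_k/R_k+R_k^{-1/2}\big).\tag{13}$$

Since $R_k\ge\max\{B,\sqrt{Td_k}\}$, (12) and (13) give

$$TD_l\le C\min\big\{Td_l/B,\ \sqrt{Td_k}+T/\sqrt B\big\}\le CR_l.$$

Let $\hat p$ be the available price nearest to $1/b_0$. By (10), $g_{\nu_l}(\hat p)\le C(D_l+T^{-2})\le CR_l/T$. Thus $\mathrm{cost}(\hat p)\le CL/T\le CL\,\mathrm{score}(\hat p)$. ∎

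#### 5.4.2 Proof for Part (b)

We use demand curves that cross at an optimal price, as in [5]. For $0<\eta\le1/10$, define $p_0$, $q_0$ and $q_\pm$ as follows.

- *Exponential demand:* $p_0=1/3$, $q_0(p)=\frac34e^{-3p}$ and $q_\pm(p)=q_0(p)e^{\mp\eta(p-p_0)}$.
- *Linear demand:* $p_0=2/3$, $q_0(p)=0.8-0.6p$ and $q_\pm(p)=q_0(p)\mp\eta(p-p_0)$.

These curves belong to their families and stay bounded away from $0$ and $1$. The price $p_0$ is optimal for $q_0$, and the optimal prices for $q_+$ and $q_-$ differ by at least $c\eta$.

Let $\nu_1$ be the point mass at $q_0$, and let $\nu_2$ be uniform on $\{q_+,q_-\}$. Write $w=p-p_0$. For Bernoulli parameters bounded away from $0$ and $1$, both KL and $H^2$ are at most a constant times the squared difference. Together with (10), this gives

$$g_{\nu_1}(p)\ge cw^2,\qquad g_{\nu_2}(p)\ge c\eta^2,\qquad I_{\nu_1}(p)=0,\qquad I_{\nu_2}(p)\le C\eta^2w^2.$$

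For exponential demand, the mixture curve is $q_0(p)\cosh(\eta w)$, so the Hellinger term is at most $C\eta^4w^2$. For linear demand, the mixture curve is $q_0$, so the Hellinger term is zero.

Let $\kappa$ be the minimum that appears in the claimed bound. For a small constant $\epsilon\le1/100$, set

$$\eta^2=\epsilon\kappa,\qquad R_1=B,\qquad R_2=\epsilon^2T\kappa,\qquad d_1=8\log(1600KT),\qquad d_2=d.$$

In both families,

$$\mathrm{cost}(p)\ge c\Big(\frac{w^2}B+\frac1{\epsilon T}\Big),\qquad\mathrm{score}(p)\le\frac1T+\frac{C\epsilon w^2}B.$$

Hence $\Gamma\ge c/\epsilon$. Fix $\epsilon$ so small that $\Gamma>4\cdot2560$. Here $K=2T+1$ and $T\kappa\ge\min\{d,\sqrt T\}$. So the hypotheses $T\ge C$ and $d\ge C\log T$ ensure that $d_2\ge d_1$ and $R_2\ge1$.

Theorem 3.3 gives an instance on which every algorithm has $\mathrm{Reg}(\mathcal F_1)>B$ or $\mathrm{Reg}(\mathcal F_2)>R_2$. Since $\nu_1$ is a point mass, the construction in Appendix 5.3, applied to these priors with $\gamma=c/\epsilon$, has $|\mathcal F_1|=1$. ∎

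#### 5.4.3 Proof for Part (c)

Take $B=T^\alpha$ in (a). We may assume that $d_l\le T$, so $B+\sqrt{Td_l}\le2T^\alpha d_l^{1-\alpha}$. The inequality $\min\{x,y\}\le x^{1-\alpha}y^\alpha$ gives

$$T\min\{d_l/B,\ B^{-1/2}\}\le T^{1-\alpha+\alpha^2/2}\,d_l^{1-\alpha}.$$

The exponent of $T$ is at most $\alpha$ exactly when $1-2\alpha+\alpha^2/2\le0$. For $\alpha<1$, this means $\alpha\ge2-\sqrt2$.

Conversely, suppose that (1) holds. Let $B=C(2\log T)^CT^\alpha$ be the bound it gives for a singleton class when $L=2$, and let $T$ be large.

For exponential demand, apply (b) with $d=T^{\alpha/2}$. Up to powers of $\log T$, the regret on $\mathcal F_2$ is at least $T^{1-\alpha/2}$ by (b) and at most $T^{\alpha+\alpha(1-\alpha)/2}$ by (1). This forces $1-2\alpha+\alpha^2/2\le0$.

For linear demand, apply (b) with $d=B$. The regret on $\mathcal F_2$ is at least $cT$. By (1), it is at most $T^{1-(1-\alpha)^2}$ up to powers of $\log T$, which is impossible for $\alpha<1$. ∎
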